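# A short proof of the null limit theorem for monitoring dependent functional linear models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aue, Hörmann, Horváth, and Hušková (2014) derived the null limit of open-end and closed-end procedures for monitoring a functional linear model with dependent data. We give a short proof of their theorem. The normal equations show that the detector is exactly a quadratic form in the CUSUM process of the raw second moments, so the bias caused by estimated principal components never has to be computed. One maximal inequality and the functional central limit theorem for martingales then give the limit. No strong approximation and no rate for any estimator is needed. The original statement tacitly assumes that the estimators computed from the first few new observations do not degenerate. We give the necessary and sufficient form of this proviso, and an example showing that it cannot be omitted.

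## 1 Introduction

Consider random functions on $[0,1]$ linked by the regression

$$Y_k(t)=\int_0^1X_k(s)\Psi_k(s,t)\,ds+\varepsilon_k(t),\qquad k\in\mathbb N. \tag{1.1}$$

The first $m$ observations form a calibration sample. Later observations arrive one at a time and are used to test

$$H_0:\quad \Psi_k=\Psi\ \text{ for all }k.$$

Aue, Hörmann, Horváth, and Hušková (2014), henceforth AHHH, project the data onto principal components estimated from the calibration sample. They stop as soon as the least squares estimators from the old and the new observations differ too much. Their main result, Theorem 3.1, gives the limiting probability of a false alarm as $m\to\infty$.

The proof in AHHH has two demanding parts. The first expands both estimators, uniformly in time, to show that their biases of order $m^{-1/2}$ agree. It uses rates for the empirical eigenfunctions, and five supplementary lemmas that track four bias terms and eight remainders. The second is a strong approximation for dependent random vectors, also proved in a supplement. We know of no other proof of the theorem.

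The present proof needs neither part. An algebraic identity, (6.2) below, replaces the expansions. All estimated quantities enter it as factors, so their consistency is enough, and the ergodic theorem provides that. A single second moment bound, Lemma 5.3, controls both the earliest and the latest monitoring times. In between, ordinary weak convergence suffices.

Several ingredients are known. In finite-dimensional regression, a difference of least squares estimators can be written as a weighted sum of residuals; see Hušková and Koubková (2005) and Gösmann, Kley, and Dette (2021, Remark 3.2). Controlling a CUSUM process in a Hilbert space before projecting it is familiar from retrospective tests for the mean, as in Berkes, Horváth, and Rice (2013). The martingale decomposition is due to Gordin (1969). Combining weak convergence with inequalities of the type of Hájek and Rényi (1955) is an established alternative to strong approximation; see Kirch and Tadjuidje Kamgaing (2015), Kirch and Weber (2018), Aue and Kirch (2024), and Bastian and Kutta (2025, Remark 2.5). That strategy by itself leaves the effect of estimation to be bounded, which is the first demanding part above. Our contribution is to remove this step by writing the residual identity in the space of second moments.

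Sections 2 and 3 contain the assumptions and the theorem. Section 4 shows that the theorem as printed in AHHH can fail at the first lags. Sections 5 and 6 contain the complete proof.

We close this section with notation. Norms of Hilbert space elements and of operators are denoted by $\|\cdot\|$, Euclidean norms by $|\cdot|$, and $\nu_r(X)=(E\|X\|^r)^{1/r}$. For $f,u\in L^2=L^2[0,1]$ we put $(f\otimes u)(s,t)=f(s)u(t)$. For matrices, $\otimes$ is the Kronecker product, $'$ is transposition, and vec stacks columns. The letter $K$ stands for constants that depend only on the model and on the weight function $g$ of Section 3.

## 2 Estimation in the functional linear model

Throughout, $H_0$ holds. Let $C=E[X_1\otimes X_1]$ and $D=E[Y_1\otimes Y_1]$, viewed as integral operators. Their eigenvalues in decreasing order are $\lambda_i$ and $\tau_j$, with orthonormal bases of eigenfunctions $v_i$ and $w_j$. The integers $p$ and $q$ are fixed. The assumptions are those of AHHH.

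**Assumption 2.1.** *The sequence $((X_k,\varepsilon_k)\colon k\in\mathbb Z)$ is centered, stationary and ergodic, $X_k$ is independent of $\varepsilon_k$, and $\nu_{2\mu}(X_1)+\nu_{2\mu}(\varepsilon_1)<\infty$ for some $\mu>2$.*

**Assumption 2.2.** *$\lambda_1>\dots>\lambda_{p+1}$ and $\tau_1>\dots>\tau_{q+1}$.*

**Assumption 2.3.** *$\Psi\in L^2([0,1]^2)$.*

**Assumption 2.4.** *$X_k=a(\omega_k,\omega_{k-1},\dots)$ and $\varepsilon_k=b(\delta_k,\delta_{k-1},\dots)$ for measurable maps $a,b$ and iid innovations $(\omega_k,\delta_k)$.*

**Assumption 2.5.** *Let $X_k^{(\ell)}$ and $\varepsilon_k^{(\ell)}$ arise from $X_k$ and $\varepsilon_k$ when all innovations with index at most $k-\ell$ are replaced by independent copies. For some $\kappa>2$ and $\mu>2$,*
$$\nu_{2\mu}(X_k-X_k^{(\ell)})+\nu_{2\mu}(\varepsilon_k-\varepsilon_k^{(\ell)})\le K\ell^{-\kappa}.$$

The two innovation sequences may be independent of each other, or equal as in a functional autoregression.

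Let $\boldsymbol\xi_k=(\langle X_k,v_i\rangle)_{i\le p}$ and $\boldsymbol\zeta_k=(\langle Y_k,w_j\rangle)_{j\le q}$ be the score vectors. Let $B$ be the $p\times q$ matrix with entries $\psi_{i,j}=\langle\Psi,v_i\otimes w_j\rangle$, and put

$$\boldsymbol\beta=\operatorname{vec}(B),\qquad \boldsymbol\eta_k=\boldsymbol\zeta_k-B'\boldsymbol\xi_k,\qquad \boldsymbol\gamma_k=\operatorname{vec}(\boldsymbol\xi_k\boldsymbol\eta_k').$$

The $j$th entry of $\boldsymbol\eta_k$ is $\langle\varepsilon_k,w_j\rangle+\sum_{i>p}\psi_{i,j}\langle X_k,v_i\rangle$. It is uncorrelated with $\boldsymbol\xi_k$, so $E[\boldsymbol\gamma_k]=0$.

The calibration sample gives $\hat C_m=m^{-1}\sum_{k=1}^mX_k\otimes X_k$ and $\hat D_m=m^{-1}\sum_{k=1}^mY_k\otimes Y_k$. Their eigenfunctions $\hat v_i$ and $\hat w_j$ define empirical scores $\hat{\boldsymbol\xi}_k$ and $\hat{\boldsymbol\zeta}_k$ for every $k$. The least squares estimator from observations $n+1,\dots,N$ is

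$$\boldsymbol\beta_{n,N}=\Big(I_q\otimes\sum_{k=n+1}^N\hat{\boldsymbol\xi}_k\hat{\boldsymbol\xi}_k'\Big)^{-1}\operatorname{vec}\Big(\sum_{k=n+1}^N\hat{\boldsymbol\xi}_k\hat{\boldsymbol\zeta}_k'\Big). \tag{2.1}$$

The procedure compares $\hat{\boldsymbol\beta}_m=\boldsymbol\beta_{0,m}$ with $\tilde{\boldsymbol\beta}_\ell=\boldsymbol\beta_{m,m+\ell}$.

## 3 Functional monitoring

Let $Q=I_q\otimes\operatorname{diag}(\lambda_1,\dots,\lambda_p)$, which is invertible by Assumption 2.2, and let $\Sigma=\sum_{k\in\mathbb Z}E[\boldsymbol\gamma_0\boldsymbol\gamma_k']$. Let $\hat Q_m$ and $\hat\Sigma_m$ be their estimators from the calibration sample. With $x_\ell=\ell/(m+\ell)$ and a constant $c>0$, the detector and threshold of AHHH are

$$\hat V_{\ell,m}=(\tilde{\boldsymbol\beta}_\ell-\hat{\boldsymbol\beta}_m)'\hat Q_m\hat\Sigma_m^{-1}\hat Q_m(\tilde{\boldsymbol\beta}_\ell-\hat{\boldsymbol\beta}_m),$$

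$$h_{\ell,m}=\frac{cm}{\ell^2}\Big(1+\frac\ell m\Big)^2g^2(x_\ell)=\frac{c\,g^2(x_\ell)}{m\,x_\ell^2}. \tag{3.1}$$

Eigenfunctions are determined only up to sign. Choose $\hat c_i,\hat d_j\in\{-1,1\}$ with $\hat c_i\langle\hat v_i,v_i\rangle\ge0$ and $\hat d_j\langle\hat w_j,w_j\rangle\ge0$, and let $J=\operatorname{diag}(\hat d_j)\otimes\operatorname{diag}(\hat c_i)$.

**Assumption 3.1.** *$\Sigma$ is invertible, $\hat\Sigma_m-J\Sigma J=o_P(1)$, and $\hat Q_m-Q=o_P(1)$.*

The first and third requirements are implicit in AHHH. In the second they print $J\Sigma$. This must be read as $J\Sigma J$, since $J\Sigma$ is not a covariance matrix unless $J=I$.

**Assumption 3.2.** *The function $g$ is continuous on $(0,1]$, and $g(x)\ge c_1x^\gamma$ there for some $c_1>0$ and $\gamma<1/2$.*

AHHH also require continuity at $0$, which we do not need. Increasing $\gamma$ weakens the assumption, so we take $0\le\gamma<1/2$.

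The matrix inverted in (2.1) can be singular, and for $\tilde{\boldsymbol\beta}_\ell$ with $\ell<p$ it always is. One may then set $\hat V_{\ell,m}=0$ or use the Moore–Penrose inverse. Everything below holds for both conventions.

Let $\mathbf W$ be a standard Brownian motion in $\mathbb R^{pq}$ and let $\mathcal V(x)=|\mathbf W(x)|^2$.

**Theorem 3.1.** *Suppose that $H_0$ and Assumptions 2.1–2.5, 3.1 and 3.2 hold, and fix $c>0$.*

*(i) The relations*

$$\lim_{m\to\infty}P\Big(\sup_{\ell\ge1}\frac{\hat V_{\ell,m}}{h_{\ell,m}}>1\Big)=P\Big(\sup_{0<x\le1}\frac{\mathcal V(x)}{cg^2(x)}>1\Big) \tag{3.2}$$

*and, for all $T>0$,*

$$\lim_{m\to\infty}P\Big(\max_{1\le\ell\le\lfloor mT\rfloor}\frac{\hat V_{\ell,m}}{h_{\ell,m}}>1\Big)=P\Big(\sup_{0<x\le T/(1+T)}\frac{\mathcal V(x)}{cg^2(x)}>1\Big) \tag{3.3}$$

*hold together if and only if*

$$\lim_{m\to\infty}P(\hat V_{\ell,m}>h_{\ell,m})=0\quad\text{for each fixed }\ell. \tag{3.4}$$

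*(ii) Condition (3.4) holds if $\tilde{\boldsymbol\beta}_\ell=O_P(1)$ for each fixed $\ell$. This is the case if $\boldsymbol\xi_1,\dots,\boldsymbol\xi_p$ are almost surely linearly independent.*

*(iii) Whether or not (3.4) holds, (3.2) and (3.3) are true with $\ell\ge1$ replaced by $\ell\ge\ell_m$, for any integers $\ell_m\to\infty$ with $\ell_m/m\to0$.*

Relations (3.2) and (3.3) are the assertion of AHHH, who state it without (3.4). Since (3.4) follows from that assertion, nothing is lost: part (i) proves their theorem in every case in which it is true. The condition in (ii) says that least squares on the true scores is well defined once $p$ observations are available. It holds, for instance, if these scores have a joint density. Delayed starts as in (iii) are also used by Kirch and Weber (2018).

The proof uses the moment and decay conditions only through finite fourth moments and summability of the $\nu_4$ approximation errors. It therefore also covers the $L^4$-approximable sequences of Hörmann and Kokoszka (2010).

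## 4 Behavior at the first lags

The following example shows that (3.4) does not follow from the other assumptions. It is not used in the proof of Theorem 3.1.

Take $p=q=1$, $\Psi=0$ and $g(x)=x^\gamma$ with $0<\gamma<1/2$. For orthonormal $v_1,v_2$ and a unit vector $w_1$, let

$$X_k=\xi_kv_1+t_kv_2,\qquad \varepsilon_k=e_kw_1 .$$

All coefficients are independent, $t_k$ and $e_k$ are standard normal, and $\xi_k$ equals $-2,0,2$ with probabilities $1/4,1/2,1/4$. Assumptions 2.1–2.5 hold and $Q=\Sigma=2$. Let $\hat Q_m$ and $\hat\Sigma_m$ be any consistent estimators.

Put $\theta_m=\langle\hat v_1,v_2\rangle$. Almost surely $\theta_m\ne0$, because either $\sum_{k\le m}\xi_kt_k\neq0$, or all of $X_1,\dots,X_m$ are multiples of $v_2$. Hence every $\tilde{\boldsymbol\beta}_\ell$ is almost surely well defined. The observations are iid, so $\|\hat C_m-C\|=O_P(m^{-1/2})$, and (5.1) below gives $\theta_m=O_P(m^{-1/2})$.

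Fix $\ell$. On the event $\xi_{m+1}=\dots=\xi_{m+\ell}=0$, which has probability $2^{-\ell}$,

$$|\tilde{\boldsymbol\beta}_\ell|=\frac1{|\theta_m|}\cdot\frac{\big|\sum_{k=m+1}^{m+\ell}t_ke_k\big|}{\sum_{k=m+1}^{m+\ell}t_k^2}.$$

The second factor is almost surely positive, and its law does not depend on $m$. Since $\hat{\boldsymbol\beta}_m=o_P(1)$, the detector is at least of order $m$ in probability on this event, whereas $h_{\ell,m}=O(m^{1-2\gamma})$. Thus

$$\liminf_{m\to\infty}P(\hat V_{\ell,m}>h_{\ell,m})\ge2^{-\ell}\qquad\text{for every }c>0 .$$

The right sides of (3.2) and (3.3) tend to $0$ as $c\to\infty$. So both relations fail for large $c$, even if a fixed number of initial lags is discarded.

The gap in AHHH is in the proof of their Lemma 6.3. There a bound for the inverse in (2.1) is deduced from a bound for the matrix itself, which is valid only for large $\ell$.

## 5 Principal components and second moments in the dependent setting

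We use four textbook results. All Hilbert spaces are separable.

* **Ergodic theorem.** Averages of a stationary, ergodic and integrable sequence in a Hilbert space converge almost surely to its mean.
* **Doob's inequality.** A martingale in a Hilbert space satisfies $E\sup_n\|M_n\|^2\le4\sup_nE\|M_n\|^2$.
* **Martingale functional central limit theorem.** Let $d_k$ be stationary ergodic martingale differences in $\mathbb R^r$ with identity covariance matrix. Then $m^{-1/2}\sum_{k=1}^{\lfloor mt\rfloor}d_k$ converges weakly, on bounded intervals, to standard Brownian motion. See Billingsley (1968, Theorem 23.1) for $r=1$. For general $r$ see Jacod and Shiryaev (2003, Theorem VIII.3.33), whose Lindeberg and variance conditions follow from stationarity and the ergodic theorem.
* **Approximation theorem** (Billingsley (1968, Theorem 4.2)). Suppose that $\Theta_{m,N}\to\Theta^{(N)}$ in distribution as $m\to\infty$, that $\Theta^{(N)}\to\Theta$ in distribution, and that $\lim_N\limsup_mP(|\Theta_m-\Theta_{m,N}|>\epsilon)=0$ for all $\epsilon>0$. Then $\Theta_m\to\Theta$ in distribution.

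The first lemma is standard (see Bosq (2000)). It is all that we need about principal components.

**Lemma 5.1.** *Under Assumptions 2.1–2.3, $\hat c_i\hat v_i\to v_i$ and $\hat d_j\hat w_j\to w_j$ almost surely, for $i\le p$ and $j\le q$.*

*Proof.* Let $\rho_i>0$ be the distance from $\lambda_i$ to the other eigenvalues of $C$. By the min-max principle, the $i$th eigenvalue of $\hat C_m$ satisfies $|\hat\lambda_i-\lambda_i|\le\|\hat C_m-C\|$. Hence

$$\rho_i\|\hat v_i-\langle\hat v_i,v_i\rangle v_i\|\le\|C\hat v_i-\lambda_i\hat v_i\|\le2\|\hat C_m-C\|. \tag{5.1}$$

The right side tends to $0$ by the ergodic theorem. The same argument applies to $\hat w_j$. □

The rest of this section involves no estimated quantities. In the Hilbert space $H=L^2([0,1]^2)\times L^2([0,1]^2)$, define

$$Z_k=(X_k\otimes X_k,\ X_k\otimes Y_k),\qquad \bar Z_n=\frac1n\sum_{k=1}^nZ_k,\qquad U_{m,\ell}=\sqrt m\,(\bar Z_{m+\ell}-\bar Z_m).$$

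Write $Z_k^\circ=Z_k-E[Z_0]$ and $S_n=\sum_{k=1}^nZ_k^\circ$. For $z=(z_1,z_2)\in H$, define bounded linear maps by

$$Gz=I_q\otimes\big(\langle z_1,v_i\otimes v_j\rangle\big)_{i,j\le p},\qquad Fz=\operatorname{vec}\big(\langle z_2,v_i\otimes w_j\rangle\big)_{i\le p,\,j\le q},\qquad Lz=Fz-(Gz)\boldsymbol\beta. \tag{5.2}$$

Then $GZ_k=I_q\otimes\boldsymbol\xi_k\boldsymbol\xi_k'$ and $FZ_k=\operatorname{vec}(\boldsymbol\xi_k\boldsymbol\zeta_k')$. Together with $E[\boldsymbol\gamma_k]=0$, this gives

$$LZ_k=LZ_k^\circ=\boldsymbol\gamma_k,\qquad GE[Z_0]=Q,\qquad FE[Z_0]=Q\boldsymbol\beta. \tag{5.3}$$

The next lemma is Gordin's (1969) decomposition.

**Lemma 5.2.** *Under Assumptions 2.1–2.5,*
$$S_n=M_n+R_0-R_n,\qquad M_n=\Delta_1+\dots+\Delta_n,$$
*where $(R_k)$ and $(\Delta_k)$ are stationary, ergodic and square integrable, and the $\Delta_k$ are martingale differences. Moreover, $L\Delta_1$ has covariance matrix $\Sigma$.*

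*Proof.* Let $\mathcal F_k$ be generated by the innovations up to time $k$. Form $Z_j^{(j)}$ from $(X_j^{(j)},\varepsilon_j^{(j)})$ as $Z_j$ is formed from $(X_j,\varepsilon_j)$. It has the law of $Z_0$ and is independent of $\mathcal F_0$, so $E[Z_j^\circ|\mathcal F_0]=E[Z_j-Z_j^{(j)}|\mathcal F_0]$. Since $\|f\otimes u\|=\|f\|\|u\|$ and $\Psi$ is a bounded operator, the Cauchy–Schwarz inequality gives

$$\nu_2\big(E[Z_j^\circ|\mathcal F_0]\big)\le K\big(\nu_4(X_j-X_j^{(j)})+\nu_4(\varepsilon_j-\varepsilon_j^{(j)})\big). \tag{5.4}$$

This is summable in $j$, so we may define

$$R_k=\sum_{j\ge1}E[Z^\circ_{k+j}|\mathcal F_k],\qquad \Delta_k=Z_k^\circ+R_k-R_{k-1}.$$

Both are square integrable, time-invariant functions of the innovations up to time $k$, and hence stationary and ergodic. Also $E[Z_k^\circ+R_k|\mathcal F_{k-1}]=R_{k-1}$, that is, $E[\Delta_k|\mathcal F_{k-1}]=0$. Summing over $k$ gives the decomposition.

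By conditioning on $\mathcal F_0$ and using (5.4), the series defining $\Sigma$ converges absolutely. Therefore $n^{-1}\operatorname{Cov}(LS_n)\to\Sigma$. Since $\nu_2(S_n-M_n)$ is bounded, this limit also equals $n^{-1}\operatorname{Cov}(LM_n)=\operatorname{Cov}(L\Delta_1)$. □

We deduce an inequality of Hájek–Rényi type.

**Lemma 5.3.** *Under Assumptions 2.1–2.5, for $0\le\gamma<1/2$, all $m\ge1$ and all $r\in(0,1]$,*

$$\nu_2\Big(\sup_{\ell\ge1:\ x_\ell\le r}x_\ell^{-\gamma}\|U_{m,\ell}\|\Big)\le Kr^{1/2-\gamma}.$$

*Proof.* Sums and suprema over $\ell$ are restricted to $x_\ell\le r$. With $\alpha_\ell=\sqrt m\,x_\ell^{-\gamma}/(m+\ell)$,

$$x_\ell^{-\gamma}U_{m,\ell}=\alpha_\ell(S_{m+\ell}-S_m)-x_\ell^{1-\gamma}S_m/\sqrt m .$$

Lemma 5.2 gives $\nu_2(S_m)\le K\sqrt m$, so the last term contributes at most $Kr^{1-\gamma}$. By stationarity, it remains to bound $\sup_\ell\alpha_\ell\|S_\ell\|$.

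Consider the martingale $M_n^*=\sum_{k=1}^n\alpha_k\Delta_k$. Summation by parts gives

$$M_\ell=\alpha_\ell^{-1}M_\ell^*-\sum_{k<\ell}(\alpha_{k+1}^{-1}-\alpha_k^{-1})M_k^* .$$

The weights decrease, so $\alpha_\ell\|M_\ell\|\le2\max_{k\le\ell}\|M_k^*\|$. Apply Doob's inequality to $M^*$, and bound the supremum of $\alpha_\ell^2\|R_0-R_\ell\|^2$ by the sum. This yields

$$E\sup_\ell\alpha_\ell^2\|S_\ell\|^2\le K\sum_\ell\alpha_\ell^2\le K\sum_\ell(x_\ell-x_{\ell-1})x_\ell^{-2\gamma}\le K\int_0^rx^{-2\gamma}dx,$$

where we used $m/(m+\ell)^2\le x_\ell-x_{\ell-1}$. □

## 6 Proofs

The assumptions of Theorem 3.1 are now in force, and $\ell_m$ are integers with $\ell_m\to\infty$ and $\ell_m/m\to0$.

Replace $\hat v_i,\hat w_j,\hat Q_m,\hat\Sigma_m$ by $\hat c_i\hat v_i,\hat d_j\hat w_j,J\hat Q_mJ,J\hat\Sigma_mJ$. This multiplies every estimator (2.1) by $J$ and leaves the detector unchanged. Since $JQJ=Q$, we may assume that

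$$\hat v_i\to v_i,\qquad\hat w_j\to w_j,\qquad\hat Q_m\to Q,\qquad\hat\Sigma_m\to\Sigma\qquad\text{in probability}. \tag{6.1}$$

The first lemma removes all estimated quantities at once. Put

$$y_{m,\ell}=|\Sigma^{-1/2}LU_{m,\ell}|/g(x_\ell).$$

**Lemma 6.1.** *We have $\hat{\boldsymbol\beta}_m\to\boldsymbol\beta$ in probability, and*
$$\sup_{\ell\ge\ell_m}\big|c\,\hat V_{\ell,m}/h_{\ell,m}-y_{m,\ell}^2\big|=o_P(1).$$

*Proof.* Define $\hat G,\hat F,\hat L$ by (5.2), with $\hat v_i,\hat w_j,\hat{\boldsymbol\beta}_m$ in place of $v_i,w_j,\boldsymbol\beta$. Let $\tilde Z_\ell=\ell^{-1}\sum_{k=m+1}^{m+\ell}Z_k$. The normal equations for the two samples read

$$\hat L\bar Z_m=0,\qquad \hat L\tilde Z_\ell=(\hat G\tilde Z_\ell)(\tilde{\boldsymbol\beta}_\ell-\hat{\boldsymbol\beta}_m).$$

Subtract them and use $U_{m,\ell}=\sqrt m\,x_\ell(\tilde Z_\ell-\bar Z_m)$. Whenever $\hat G\bar Z_m$ and $\hat G\tilde Z_\ell$ are invertible, we obtain

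$$\sqrt m\,x_\ell\,(\tilde{\boldsymbol\beta}_\ell-\hat{\boldsymbol\beta}_m)=(\hat G\tilde Z_\ell)^{-1}\hat L\,U_{m,\ell}. \tag{6.2}$$

By (3.1), and with $\hat L^*$ the adjoint of $\hat L$,

$$\frac{c\,\hat V_{\ell,m}}{h_{\ell,m}}=\frac{\langle U_{m,\ell},\hat A_\ell U_{m,\ell}\rangle}{g^2(x_\ell)},\qquad \hat A_\ell=\hat L^*(\hat G\tilde Z_\ell)^{-1}\hat Q_m\hat\Sigma_m^{-1}\hat Q_m(\hat G\tilde Z_\ell)^{-1}\hat L .$$

We now take limits in probability. By (6.1), $\hat G\to G$ and $\hat F\to F$ in operator norm. By the ergodic theorem and stationarity, $\bar Z_m\to E[Z_0]$ and

$$\sup_{\ell\ge\ell_m}\|\tilde Z_\ell-E[Z_0]\|\overset{\mathcal D}{=}\sup_{\ell\ge\ell_m}\|\bar Z_\ell-E[Z_0]\|\to0 .$$

So (5.3) gives $\hat G\bar Z_m\to Q$, and $\hat G\tilde Z_\ell\to Q$ uniformly in $\ell\ge\ell_m$. In particular, with probability tending to one, all these matrices are invertible. It also gives $\hat{\boldsymbol\beta}_m=(\hat G\bar Z_m)^{-1}\hat F\bar Z_m\to\boldsymbol\beta$, and hence $\hat L\to L$.

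Therefore $\hat A_\ell\to A=L^*\Sigma^{-1}L$ uniformly in $\ell\ge\ell_m$. With probability tending to one, the supremum in the lemma is at most

$$\sup_{\ell\ge\ell_m}\|\hat A_\ell-A\|\cdot\sup_{\ell\ge1}\frac{\|U_{m,\ell}\|^2}{g^2(x_\ell)} .$$

The second factor is $O_P(1)$ by Assumption 3.2 and Lemma 5.3 with $r=1$. □

The second lemma treats closed-end and open-end monitoring together. We read $T/(1+T)$ as $1$ when $T=\infty$. Brownian paths are Hölder continuous of every order below $1/2$, so

$$|\mathbf W(x)|/g(x)\to0\quad\text{almost surely as }x\downarrow0. \tag{6.3}$$

**Lemma 6.2.** *For every $T\in(0,\infty]$,*

$$\Theta_m=\sup_{\ell_m\le\ell\le mT}y_{m,\ell}\ \xrightarrow{\mathcal D}\ \Theta=\sup_{0<x\le T/(1+T)}\frac{|\mathbf W(x)|}{g(x)},$$

*and $P(\Theta^2=c)=0$.*

*Proof.* Fix an integer $N>1/T$. For every $\epsilon>0$ we have $mP(\|R_0\|^2>\epsilon m)\to0$, so $\max_{0\le n\le m(N+1)}\|R_n\|=o_P(\sqrt m)$. By Lemma 5.2 and the martingale functional central limit theorem, $m^{-1/2}\Sigma^{-1/2}LS_{\lfloor mt\rfloor}$ converges weakly on $[0,N+1]$ to a standard Brownian motion $\mathbf B$. Hence, on $[0,N]$,

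$$\Sigma^{-1/2}LU_{m,\lfloor mt\rfloor}\ \xrightarrow{\mathcal D}\ \frac{\mathbf B(1+t)}{1+t}-\mathbf B(1).$$

The limit has covariance $\frac s{1+s}I_{pq}$ at times $s\le t$, so it has the law of $\mathbf W(t/(1+t))$. By the continuous mapping theorem,

$$\Theta_{m,N}=\sup_{1/N\le t\le\min(N,T)}y_{m,\lfloor mt\rfloor}\ \xrightarrow{\mathcal D}\ \Theta^{(N)}=\sup_{1/N\le t\le\min(N,T)}\frac{|\mathbf W(t/(1+t))|}{g(t/(1+t))}.$$

As $N\to\infty$, $\Theta^{(N)}$ increases to $\Theta$, which is finite by (6.3).

Once $m$ is so large that $\ell_m\le m/N$,

$$0\le\Theta_m-\Theta_{m,N}\le\max_{\ell\le m/N}y_{m,\ell}+\sup_{\ell>mN}|y_{m,\ell}-y_{m,mN}|. \tag{6.4}$$

By Lemma 5.3 with $r=1/N$, the first term has $\nu_2$-norm at most $KN^{\gamma-1/2}$. For the second term, the definition of $U$ gives

$$U_{m,\ell}-U_{m,mN}=(N+1)^{-1/2}\,U_{m(N+1),\,\ell-mN},\qquad\ell>mN.$$

Let $\epsilon_N$ be the oscillation of $1/g$ on $[N/(N+1),1]$, so that $\epsilon_N\to0$. Since $1/g$ is bounded on $[1/2,1]$,

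$$|y_{m,\ell}-y_{m,mN}|\le KN^{-1/2}\|U_{m(N+1),\,\ell-mN}\|+K\epsilon_N\|U_{m,mN}\| .$$

Apply Lemma 5.3 with $r=1$ to the sample sizes $m(N+1)$ and $m$. It shows that the second term in (6.4) has $\nu_2$-norm at most $K(N^{-1/2}+\epsilon_N)$. The approximation theorem now gives $\Theta_m\to\Theta$ in distribution.

For the last claim, fix a unit vector $\mathbf e$ and write $\mathbf W(x)=\mathbf W^\circ(x)+x\chi\mathbf e$. Here $\chi=\mathbf e'\mathbf W(1)$ is standard normal and independent of $\mathbf W^\circ$. Given $\mathbf W^\circ$, suppose that three values $\chi_1<\chi_2<\chi_3$ yield $\Theta^2=c$. By (6.3) and $x/g(x)\to0$, the supremum for $\chi_2$ is attained at some $x>0$. The strictly convex function $\chi\mapsto|\mathbf W^\circ(x)+x\chi\mathbf e|^2/g^2(x)$ then equals $c$ at $\chi_2$ and is at most $c$ at $\chi_1$ and $\chi_3$, which is impossible. So at most two values of $\chi$ yield $\Theta^2=c$, and this event has probability zero. □

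*Proof of Theorem 3.1.* Part (iii) follows at once from Lemmas 6.1 and 6.2.

(i) If (3.4) holds, we can let $\ell_m\to\infty$ so slowly that $\ell_m\le\sqrt m$ and

$$\sum_{\ell<\ell_m}P(\hat V_{\ell,m}>h_{\ell,m})\to0 .$$

Then (3.2) and (3.3) follow from (iii). Conversely, suppose that (3.3) holds for all $T>0$. For fixed $\ell$, its right side is an upper bound for $\limsup_mP(\hat V_{\ell,m}>h_{\ell,m})$. By (6.3), this bound tends to $0$ as $T\downarrow0$.

(ii) Fix $\ell$. By (3.1), $h_{\ell,m}\ge c\,c_1^2x_\ell^{2\gamma-2}/m\to\infty$. If $\tilde{\boldsymbol\beta}_\ell=O_P(1)$, then $\hat V_{\ell,m}=O_P(1)$, and (3.4) follows.

Finally, let $\boldsymbol\xi_1,\dots,\boldsymbol\xi_p$ be almost surely linearly independent. The $\min(\ell,p)$th singular value of the matrix $(\boldsymbol\xi_{m+1},\dots,\boldsymbol\xi_{m+\ell})$ is then almost surely positive, and its law does not depend on $m$. By (6.1), the corresponding singular value $\hat\sigma$ of $(\hat{\boldsymbol\xi}_{m+1},\dots,\hat{\boldsymbol\xi}_{m+\ell})$ differs from it by $o_P(1)$. Hence $1/\hat\sigma=O_P(1)$, and

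$$|\tilde{\boldsymbol\beta}_\ell|^2\le\hat\sigma^{-2}\sum_{k=m+1}^{m+\ell}\|Y_k\|^2=O_P(1).\qquad\square$$
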